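\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Linear and sublinear taxon requirements for ancestral sequence reconstruction in the TKF91 model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The TKF91 process models the evolution of a DNA sequence by substitutions, insertions and deletions. Fan and Roch showed that the root sequence of a bounded-height phylogeny can be recovered under sufficiently dense taxon sampling. We ask how many taxa this takes on the most favorable tree. The mutation parameters are fixed, known and nondegenerate, insertions are slower than deletions, all leaves are at a fixed distance from the root, and computation is unrestricted.

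The answer depends on the ratio $\kappa$ of the smallest rate of letter-changing substitutions to the deletion rate. If $\kappa\le1$, every tree needs $\Omega(n)$ leaves to recover an arbitrary root of length at most $n$, and we construct trees on which $n^{1+o(1)}$ leaves suffice. In the same regime, the best error probability with $m$ leaves and a stationary root is $\exp(-m^{1/2+o(1)})$. Faster substitutions make the problem polynomially \emph{easier}: for large $\kappa$, the optimal number of leaves is $n^{\Theta(1/\log\kappa)}$.
\end{abstract}

\section{Introduction}

\paragraph{Background}
Ancestral sequence reconstruction is the task of inferring the sequence at the root of a known phylogeny from the sequences at its leaves. On nested trees of bounded height, the error probability can be driven to zero if the number of lineages grows without bound arbitrarily close to the root. This is the big bang condition of Fan and Roch~\cite{FR18}, which builds on work of Gascuel and Steel~\cite{GS10}.

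For the insertion-deletion (indel) model of Thorne, Kishino and Felsenstein~\cite{TKF91}, Fan and Roch~\cite{FR20} gave an explicit consistent estimator. With a stationary root, its error probability is at most
\begin{equation}\label{E:FR}
\epsilon+C_1\exp(-C_2|\partial T(s)|)+C_3s,
\end{equation}
where $|\partial T(s)|$ is the number of lineages at depth $s$. The constants depend on $\epsilon$ through the length of the longest root that is to be recovered. So \eqref{E:FR} does not say how many taxa a root of length $n$ requires, or how fast the total error can decay.

\paragraph{Our results}
We bound both quantities over all estimators and all trees whose leaves are at a fixed height. When substitutions are slow compared with deletions, we determine both exponents. The optimal number of taxa is $n^{1+o(1)}$, and the optimal error with $m$ taxa is $\exp(-m^{1/2+o(1)})$.

One might expect the linear lower bound to hold for all rates. Indeed, linearly many leaves are always needed to find the length of the root from the lengths of the leaves, as is done in~\cite{FR20}, and substitutions do not affect lengths. We show that this expectation is false. A substitution on an internal edge leaves a marker that the descendants share, and a suitable tree uses these markers to correct indels. When the ratio $\kappa$ of substitutions to deletions is large, the optimal exponent is of order $1/\log\kappa$. Our upper and lower bounds on it differ asymptotically by a factor less than $2.2$.

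\paragraph{Further related results}
On a star, the problem is a form of trace reconstruction. For the deletion channel, quasipolynomially many traces suffice~\cite{BVW26}. Chase~\cite{Cha21} proved a lower bound of $n^{3/2-o(1)}$, and a recent preprint~\cite{OAI26} gives $n^{\Omega(\log\log n)}$. A TKF91 trace can be simulated from a deletion trace (Appendix~\ref{S:basic}), so these lower bounds apply to TKF91 stars. Our trees therefore need far fewer leaves than the star, even though their leaves are correlated.

On other trees, Andoni et al.~\cite{ADHR12} used recursive local alignment to approximate a random root at low indel rates. Xue, Legried and Fan~\cite{XLF24} studied joint identifiability of the root and the parameters. For two-state substitution models, bounds valid on all trees are due to Evans et al.~\cite{EKPS00}. We know of no published lower bound polynomial in $n$ that holds on all trees under TKF91, and of no near-linear or sublinear upper bound for worst-case roots.

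Our decoders borrow several ideas. The separate treatment of periodic stretches, whose lengths are found by averaging, comes from Batu et al.~\cite{BKKM04} and Chen et al.~\cite{CDLSSa}. That random perturbation makes a string easier to reconstruct was shown in~\cite{CDLSSb}. Aligning to a known prefix and then applying a mean statistic is the approach of~\cite{HMPW08,HPPZ20}, and the generating function we use is that of~\cite{DOS17,NP17}. One step of the lower bound imitates the proof of Stam's inequality~\cite{Sta59}. The main new ingredients are a differential inequality for the divergence along a tree (Lemma~\ref{L:ode}) and a tree that measures periodic stretches using inherited markers (Lemma~\ref{L:gadget}).

\paragraph{Outline}
Section~\ref{S:defs} contains the definitions and theorems. Section~\ref{S:ideas} describes the competition between deletions and markers and proves the differential inequality. The remaining proofs are in Section~\ref{S:proofs}, and open questions are in Section~\ref{S:disc}. Appendix~\ref{S:basic} collects standard facts about the model.

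\section{Definitions and main results}\label{S:defs}

\subsection{TKF91 process}

\begin{definition}[TKF91 process]
A state is a finite word over $\{A,T,C,G\}$, preceded by an immortal link. Each letter is deleted at rate $\mu$, and is replaced at rate $\nu$ by a letter drawn from a distribution $\pi$. Each letter, and the immortal link, inserts a letter drawn from $\pi$ on its immediate right at rate $\lambda$. On a rooted tree with edge lengths, the process runs away from the root and continues independently along the edges leaving a vertex.
\end{definition}

We assume $\nu>0$ and $0<\lambda<\mu$. We name the letters so that $\pi_A=\max_\sigma\pi_\sigma$, and we assume $\pi_A<1$. Put
\[
\gamma=\lambda/\mu,\qquad \theta=\nu(1-\pi_A),\qquad \kappa=\theta/\mu .
\]
The stationary distribution is $\Pi(x)=(1-\gamma)\gamma^{|x|}\prod_i\pi_{x_i}$, where $|x|$ is the length of $x$.

\subsection{Root reconstruction and taxon requirements}

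An \textbf{$h$-tree} is a finite rooted tree with all leaves at distance $h$ from the root. Degrees are unrestricted. We fix $h>0$ throughout. Estimators know the tree and the parameters, and they observe the unaligned leaf sequences. Constants $c,C>0$ and asymptotic notation may depend on $\nu,\lambda,\mu,\pi,h$. Logarithms are natural.

\begin{definition}[Taxon requirement and optimal error]
Let $m^*(n)$ be the least number of leaves of an $h$-tree on which some estimator recovers each root $x$ with $|x|\le n$ with probability at least $2/3$. Let $\err^*(m)$ be the infimum of the error probability for a root drawn from $\Pi$, over all $h$-trees with $m$ leaves and all estimators.
\end{definition}

\subsection{Main results}

Write $\mathcal L_T^x$ for the law of the leaf sequences of $T$ given the root $x$, and $\chi^2(P\|Q)=\sum P^2/Q-1$.

\begin{theorem}[Lower bound on every tree]\label{T:lower}
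There is a function $\alo=\alo(\kappa)\in(0,1]$, with $\alo=1$ for $\kappa\le1$ and $\alo\log\kappa\to1$ as $\kappa\to\infty$, such that for every $h$-tree $T$ with $m$ leaves and every $n\ge1$,
\[
1+\chi^2\big(\mathcal L_T^{A^{n-1}}\,\big\|\,\mathcal L_T^{A^n}\big)\le\exp\big(Cm/n^{\alo}\big).
\]
Consequently $m^*(n)\ge cn^{\alo}$.
\end{theorem}

Let $L$ be the largest integer $L\ge4$ such that
\begin{equation}\label{E:L}
600L^2\log(1200L^2)\le\kappa,
\end{equation}
and put $\ahi=\log3/\log L$. If there is no such integer, put $\ahi=1$.

\begin{theorem}[Construction]\label{T:upper}
There are $h$-trees $T_n$ with at most $n^{\ahi+o(1)}$ leaves, and estimators on them, which recover the root $x$ with probability $1-o(1)$, uniformly over $|x|\le n$.
\end{theorem}

\begin{theorem}[Error for a stationary root]\label{T:error}
As $m\to\infty$,
\[
\exp\big(-Cm^{1/(1+\alo)}\big)\le\err^*(m)\le\exp\big(-m^{1/(1+\ahi)-o(1)}\big).
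\]
The upper bound holds along a single nested sequence of $h$-trees satisfying the big bang condition.
\end{theorem}

In particular, the error never decays exponentially in $m$. So the term $\epsilon$ in \eqref{E:FR} cannot be removed, whatever the estimator. Evaluating the exponents gives the following.

\begin{corollary}\label{C:main}
If $\kappa\le1$, then $cn\le m^*(n)\le n^{1+o(1)}$ and $\err^*(m)=\exp(-m^{1/2+o(1)})$. If $\kappa\ge10^5$, then $m^*(n)\le n^{0.8}$ for large $n$. As $\kappa\to\infty$,
\[
\frac{1-o(1)}{\log\kappa}\le\liminf_{n\to\infty}\frac{\log m^*(n)}{\log n}\le\limsup_{n\to\infty}\frac{\log m^*(n)}{\log n}\le\frac{2\log3+o(1)}{\log\kappa}.
\]
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{T:lower} also covers $\pi_A=1$, where $\kappa=0$ and the data are just the leaf lengths. The length process does not depend on $\nu$ or $\pi$. Hence, for all rates and on all $h$-trees, finding the root length from the leaf lengths alone takes $\Omega(n)$ leaves.
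\end{remark}

\section{Key ideas: deletions against markers}\label{S:ideas}

Consider a long run of $A$'s evolving along an internal edge. Deletions blur its length. Substitutions cut it into shorter runs, whose lengths are integers with small fluctuations and so are easier to determine from the descendants. The lower bound shows that the first effect wins when $\kappa\le1$.

The construction exploits the second effect. At depth $s$, markers are at most about $1/(\theta s)$ apart, and the gap between two of them stays free of indels for a time of order $\kappa s$. We will show that one three-way branching then allows the depth to be multiplied by a power of $\kappa$. Going from depth $1/n$ to constant depth in this way costs $n^{O(1/\log\kappa)}$ leaves.

We now quantify the two effects. For a given tree, let $P_k$ be the law of the tuple of words, one for each leaf, that descend from $k$ consecutive $A$'s at the root. The immortal link is excluded. For measures on such tuples, write $PQ$ for the image of $P\otimes Q$ under leafwise concatenation. Sites evolve independently, so $P_k=P_1^k$. With $\emptyset$ the tuple of empty words, $P_k\ge P_1(\emptyset)P_{k-1}$. Hence $\varphi_k=P_{k-1}/P_k$ is bounded. Under $P_k$ it has mean $1$ and variance
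\[
\chi_k=\chi^2(P_{k-1}\|P_k).
\]
Set $\chi_0=0$ and $r=\theta+\lambda$.

\begin{lemma}[Growing the root edge]\label{L:ode}
Hang a fixed $t_0$-tree, $t_0>0$, from an edge of length $t-t_0$. For $k\ge1$, the function $\chi_k$ is continuous in $t\ge t_0$. For $t>t_0$ and any $\omega_0,\dots,\omega_k\in[0,1]$ with $\omega_0=0$ and $\omega_k=1$,
\begin{align*}
\dot\chi_k\le{}&\mu\Big[\frac{(k-1)^2}{k}\chi_{k-1}-k\chi_k-k\chi_k^2\Big]\\
&+r\Big[\sum_{i=0}^{k-1}(\omega_{i+1}-\omega_i)^2+\sum_{i=1}^{k-1}\big(\omega_i^2\chi_i+(1-\omega_i)^2\chi_{k-i}\big)-(k-2)\chi_k\Big].
\end{align*}
\end{lemma}

\begin{proof}
A single $A$ is deleted at rate $\mu$ and changes in some other way at rate $r$. The backward equation therefore reads $\dot P_1=\mu(P_0-P_1)+r(Q-P_1)$, for a probability measure $Q$ that is continuous in $t$ in total variation. Hence
\[
\dot P_k=\mu kP_{k-1}+r\sum_{i=0}^{k-1}P_iQP_{k-1-i}-(\mu+r)kP_k .
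\]
The ratio $\varphi_k$ is bounded locally uniformly in $t\ge t_0$, and $p^2/q$ is Lipschitz on each cone $\{0\le p\le Mq\}$. This gives continuity of $1+\chi_k=\sum P_{k-1}^2/P_k$. The supports are constant for $t>t_0$, so it also justifies termwise differentiation:
\[
\dot\chi_k=2\langle\varphi_k,\dot P_{k-1}\rangle-\langle\varphi_k^2,\dot P_k\rangle
=\mu\,\mathrm I+r\,\mathrm{II}-(\mu+r)(k-2)(1+\chi_k).
\]
Here $\langle f,P\rangle=\sum fP$, and
\begin{align*}
\mathrm I&=2(k-1)\langle\varphi_k,P_{k-2}\rangle-k\langle\varphi_k^2,P_{k-1}\rangle,\\
\mathrm{II}&=2\sum_{i=0}^{k-2}\langle\varphi_k,P_iQP_{k-2-i}\rangle-\sum_{i=0}^{k-1}\langle\varphi_k^2,P_iQP_{k-1-i}\rangle .
\end{align*}
Throughout, terms involving $P_{-1}$ or $\varphi_0$ have coefficient zero.

Under $P_{k-1}$, the means of $\varphi_k$ and $\varphi_{k-1}$ are $1+\chi_k$ and $1$. Completing the square and using Jensen's inequality,
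\begin{align*}
\mathrm I&=\frac{(k-1)^2}{k}(1+\chi_{k-1})-k\Big\langle\Big(\varphi_k-\frac{k-1}k\varphi_{k-1}\Big)^2,P_{k-1}\Big\rangle\\
&\le\frac{(k-1)^2}{k}(1+\chi_{k-1})-k\Big(\chi_k+\frac1k\Big)^2 .
\end{align*}
Subtracting $(k-2)(1+\chi_k)$ gives the first bracket.

For $\mathrm{II}$, we share the missing letter between the two sides of the mutation. For $0\le i\le k-1$ and $j=k-1-i$, put
\[
M_i=P_iQP_j,\qquad N_i=\omega_iP_{i-1}QP_j+(1-\omega_{i+1})P_iQP_{j-1}.
\]
Then $\sum_iN_i=\sum_{i=0}^{k-2}P_iQP_{k-2-i}$. Since $2\varphi_kN_i-\varphi_k^2M_i\le N_i^2/M_i$ pointwise, we get $\mathrm{II}\le\sum_i\langle(N_i/M_i)^2,M_i\rangle$. Under $P_i\otimes Q\otimes P_j$, the ratio $N_i/M_i$ is the conditional expectation of $\omega_i\varphi_i+(1-\omega_{i+1})\varphi_j$ given the concatenation. The two summands depend on the first and third factors, so they are independent. Therefore
\[
\langle(N_i/M_i)^2,M_i\rangle\le\big(1-(\omega_{i+1}-\omega_i)\big)^2+\omega_i^2\chi_i+(1-\omega_{i+1})^2\chi_j .
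\]
The first terms on the right sum to $k-2+\sum_i(\omega_{i+1}-\omega_i)^2$. Summing over $i$ and subtracting $(k-2)(1+\chi_k)$ gives the second bracket.
\end{proof}

\section{Proofs}\label{S:proofs}

\subsection{Proof of Theorem~\ref{T:lower}}

At a branching, $\log(1+\chi_k)$ is additive. We therefore look for a bound on it that is proportional to the number of leaves and is preserved by Lemma~\ref{L:ode}. For $\alpha\in(0,1]$ and $\xi\ge1$, define
\[
\beta(y)=\exp(\xi y^{-\alpha})-1,\qquad V(y)=1/\beta(y),\qquad V(0)=0 .
\]
Thus $V(y)=\psi(y^\alpha/\xi)$, where $\psi(z)=1/(e^{1/z}-1)$. The derivative $\psi'(z)=\big(2z\sinh\frac1{2z}\big)^{-2}$ is increasing and lies in $(0,1)$. In particular $0\le V(i+1)-V(i)\le1$ for $i\ge0$.

For $R\ge1$, call $(\alpha,R)$ \textbf{admissible} if, for all $\xi\ge1$, $k\ge1$ and $0\le i\le k$,
\begin{equation}\label{E:adm}
\frac1{V(i)+V(k-i)}\le\beta(k)+\frac{\beta(k)^2}R .
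\end{equation}
Decreasing $R$ preserves admissibility.

\begin{lemma}[Admissible exponents]\label{L:adm}
The pair $(1,2)$ is admissible. For each $\epsilon>0$ and all sufficiently large $R$, so is the pair with $1/\alpha=(1+2\epsilon)\log R$.
\end{lemma}

\begin{proof}
Write $\beta=\beta(k)$. If $\alpha=1$, then $V$ is convex, so $V(i)+V(k-i)\ge2V(k/2)=1/(\beta+\beta^2/2)$.

For the second claim, assume $i\le k/2$. If $\beta\ge R^{1+\epsilon}$, then for large $R$,
\[
1/V(k-i)\le(1+\beta)^{2^\alpha}\le\beta^{1+\epsilon/(1+\epsilon)}\le\beta^2/R .
\]
Suppose now that $\beta<R^{1+\epsilon}$, and define $y_*$ by $\xi y_*^{-\alpha}=1/\alpha-1$. With $f=\xi y^{-\alpha}$ we have $yV'(y)/V(y)=\alpha f/(1-e^{-f})\le\alpha(1+f)$. So $V(y)/y$ is nonincreasing on $[y_*,\infty)$. For large $R$ we have $2^\alpha\log(1+\beta)\le1/\alpha-1$, that is, $k/2\ge y_*$. It follows that
\[
V(k-i)\ge(1-i/k)V(k),\qquad (i/k)V(k)\le\max\{V(i),V(y_*)\}.
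\]
Also $V(y_*)=1/(R^{1+2\epsilon}/e-1)\le1/(R+\beta)$ for large $R$. Hence $V(i)+V(k-i)\ge1/\beta-1/(R+\beta)$, which is \eqref{E:adm}.
\end{proof}

By Lemma~\ref{L:adm}, with $\epsilon$ tending to zero slowly as $\kappa\to\infty$, there is a function $\alo$ as in Theorem~\ref{T:lower} such that $(\alo,1+\kappa)$ is admissible. Fix $\alpha=\alo$ and $R=1+\kappa$. Since $\lambda<\mu$, the number $\delta=\mu-r/R$ is positive.

\begin{prop}[Divergence bound]\label{P:div}
There is a constant $K$ such that, on every $t$-tree with $m$ leaves and $0<t\le h$, we have $1+\chi_k\le\exp\big(Km/(tk^\alpha)\big)$ for all $k\ge1$.
\end{prop}

\begin{proof}
Let $\eta(t)$ be the probability that a letter has no descendant at time $t$. Choose
\[
K\ge\max\Big\{h,\ \sup_{0<t\le h}\frac t{\eta(t)},\ \frac{2(1+3rh)}\delta\Big\}.
\]
We use induction on the number of edges.

\paragraph{(A) A single edge}
The number of letters with descendants is $\mathrm{Bin}(k,1-\eta)$. Given this number, the law of the leaf word does not depend on $k$. So $\chi_k$ is at most the divergence between the two binomial laws, which is $(1-\eta)/(k\eta)\le K/(tk)$.

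\paragraph{(B) A root with several children}
The subtrees that begin with the different root edges are independent given the root. So $1+\chi_k$ is the product of its values on these subtrees, and their numbers of leaves add up to $m$.

\paragraph{(C) A root with one child, which is not a leaf}
This is the setting of Lemma~\ref{L:ode}, and the claim holds at $t=t_0$. Take $\xi=Km/t\ge1$. We show $\chi_k\le\beta(k)$ on $[t_0,h]$ by induction on $k$. Write $\beta=\beta(k)$ and choose
\[
\omega_i=\frac{V(i)}{V(i)+V(k-i)} .
\]
For $0<i<k$, the induction hypothesis and \eqref{E:adm} give
\[
\omega_i^2\chi_i+(1-\omega_i)^2\chi_{k-i}\le\frac1{V(i)+V(k-i)}\le\beta+\frac{\beta^2}R .
\]
Since the increments of $V$ lie in $[0,1]$,
\[
0\le\omega_{i+1}-\omega_i\le\min\Big\{1,\frac1{V(i+1)+V(k-i-1)}\Big\}\le\min\{1,\beta+\beta^2\}\le2\beta .
\]
Hence $\sum_i(\omega_{i+1}-\omega_i)^2\le2\beta$. For $k\ge2$ we also have
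\[
\chi_{k-1}\le(1+\beta)^{k/(k-1)}-1\le(1+\beta)\Big(1+\frac\beta{k-1}\Big)-1=\frac{k\beta+\beta^2}{k-1}.
\]
Lemma~\ref{L:ode} now gives $\dot\chi_k\le\Psi(t,\chi_k)$ for every $k\ge1$, where
\[
\Psi(t,z)=\mu\Big[\frac{k-1}k(k\beta+\beta^2)-kz-kz^2\Big]+r\Big[2\beta+(k-1)\Big(\beta+\frac{\beta^2}R\Big)-(k-2)z\Big].
\]
Put $f=\xi k^{-\alpha}$, so that $\beta=e^f-1$. We have $\beta\le fe^f$, $\beta^2\ge f^2e^f$ and $kf\ge K/t$. Using also $k-1+1/k\ge k/2$,
\[
\Psi(t,\beta)\le3r\beta-\delta\Big(k-1+\frac1k\Big)\beta^2\le fe^f\Big(3r-\frac{\delta K}{2t}\Big)\le-\frac{fe^f}t=\dot\beta .
\]
As $\Psi$ is locally Lipschitz in $z$, the comparison principle for scalar differential inequalities gives $\chi_k\le\beta$.
\end{proof}

The immortal link adds an independent prefix with the same law under both roots, which cannot increase the divergence. This proves the first claim of Theorem~\ref{T:lower}. An estimator that succeeds with probability $2/3$ on both $A^{n-1}$ and $A^n$ forces total variation distance at least $1/3$, hence $\chi^2\ge4/9$. This gives $m\ge cn^{\alo}$. \qed

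\subsection{Reconstructing a sequence near the root}

The tree $T_n$ is built in stages. From now on $n$ is large and $\ell=\log n$. A probability is \textbf{negligible} if it is $n^{-\omega(1)}$, uniformly in the root $x$ with $|x|\le n$ and in the depths considered. We write $Y$ for the state at depth $s$, and $Y(i,j]=Y_{i+1}\cdots Y_j$. A \textbf{trace} of $Y$ is the result of running the process from $Y$ for a given time. Facts (F1)--(F3) are stated in Appendix~\ref{S:basic}.

\begin{definition}[Stage]
A stage at depth $s$ is a $t$-tree, for some $t>0$, together with a decoder. When the process on this tree starts from $Y$, the decoder must recover $Y$ from the leaves except with negligible probability. This probability includes the randomness of $Y$.
\end{definition}

\begin{prop}[Shallow stages]\label{P:shallow}
Let $1/(n\ell)\le s\le\ell^{-100}$ and $\Lambda=s^{-1/20}$. There is a stage at depth $s$ with height between $c\Lambda s$ and $C\Lambda s$, and with at most $C\ell^5\Lambda^{\ahi}$ leaves.
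\end{prop}

\paragraph{Outline of proof}
We decode $Y$ from left to right. In Step A, the known prefix locates the current position approximately in every leaf. This suffices to read the next letter unless we are inside a periodic stretch. Step B builds a tree that measures such a stretch exactly, and Step C combines the two.

Note that $\Lambda\ge\ell^5$. Set
\[
W=\lceil\ell^2/s\rceil,\qquad D=\lceil\Lambda^2\rceil,\qquad b=20D .
\]
In this subsection, words are padded on both sides with infinitely many distinct new symbols. These never mutate, except that the symbol at position $0$ is the immortal link. We say that a site mutates if it is substituted, is deleted, or makes an insertion. For a trace $Z$, let $u_j$ be the position of the last symbol of $Z$ that descends from a site $\le j$ of $Y$.

\paragraph{(A) Approximate alignment}

\begin{lemma}\label{L:align}
Except with negligible probability, $Y$ has the following properties.
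\begin{itemize}
\item[(i)] No factor of length $W$ has a period $p\le6b$.
\item[(ii)] For each $0\le i\le|Y|$, from $Y(0,i]$ and a trace $Z$ at time at most $C\Lambda s$, the rule below computes a position $\tau_i$ such that $|\tau_i-u_i|\le3b$ except with negligible probability.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the indel history of $Y$ and reveal its letters from left to right. By (F3), a given factor of length $W$ has period $p$ with probability at most $(1-c_0s)^{W-p}\le e^{-c\ell^2}$. A union bound proves (i).

Since $W\Lambda s=o(D)$, (F2) shows that, except with negligible probability,
\begin{equation}\label{E:drift}
|u_j-u_{j'}-(j-j')|\le D\qquad\text{whenever }|j-j'|\le2W .
\end{equation}
For $i<W$ we can thus take $\tau_i=i$. Let $i\ge W$. For $0\le q<\lfloor W/b\rfloor$, put $U_q=Y(i-(q+1)b,i-qb]$. For $0\le j\le i-2b$, let $S_j$ be the set of $q$ such that $U_q$ has no occurrence in $Y$ ending within $3D$ of $j-qb$. These sets depend only on $Y(0,i]$.

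We first show that they are large. The event $q\in S_j$ says that $U_q$ avoids a list of $6D+1\le b/2$ words, determined by the letters to the left of $U_q$. With $\epsilon=c_0s$, a law with all atoms at most $1-\epsilon$ is a mixture of laws giving masses $1-\epsilon$ and $\epsilon$ to two different letters. Condition on these components for the letters of $U_q$. Then $b$ different values of $U_q$ each have probability $\epsilon(1-\epsilon)^{b-1}$. So $q\in S_j$ has conditional probability at least $cbs$. By a Chernoff bound, $|S_j|\ge c\ell^2$ for all $i,j$, except with negligible probability. Fix such a $Y$.

Say that $u\ge0$ \emph{passes} if, for every $0\le j\le i-2b$, more than half of the $q\in S_j$ are such that $U_q$ has an occurrence in $Z$ ending within $D$ of $u-qb$. Let $\tau_i$ be the first position that passes.

Fix $j$ and $z\in\{i,j\}$. The windows of radius $2b$ around the sites $z-qb$ are disjoint when the $q$'s are congruent modulo $5$. So the probability that at least half of the windows with $q\in S_j$ contain a mutating site is at most $2^{|S_j|}(Cb\Lambda s)^{|S_j|/10}$, which is negligible. Exclude these events and assume \eqref{E:drift}.

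Then $u_i$ passes, since an unmutated $U_q$ ends at $u_{i-qb}$ in $Z$. Now let $0\le u\le u_{i-2b}$, and take the least $j\ge0$ with $u_j\ge u$. Then $j\le i-2b$ and $u_j-u\le D$. An occurrence of $U_q$ ending within $D$ of $u-qb$ ends within $3D$ of $u_{j-qb}$. If the window around $j-qb$ is unmutated, this implies $q\notin S_j$. Hence $u$ does not pass. We conclude that $u_{i-2b}<\tau_i\le u_i$, which proves (ii).
\end{proof}

\paragraph{(B) Measuring a periodic stretch}
Given $p$, call a position $z$ of a word $X$ a \textbf{break} if $X_z\ne X_{z-p}$. Every padding position is a break.

\begin{lemma}\label{L:gadget}
There is a $t$-tree $G$, with $c\Lambda s\le t\le C\Lambda s$ and at most $C\ell^3\Lambda^{\ahi}$ leaves, with the following property. Let $p\le6b$, and let $a<a'\le a+2W$ be consecutive breaks of any word $Y$. Run the process on $G$ from $Y$. Given $p$, the leaf sequences, and the positions of the sites $a,a'$ in each leaf, one can determine $a'-a$ with probability at least $0.9$.
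\end{lemma}

\begin{proof}
A tree of this height and size has total edge length $O(\Lambda^3s)$. In particular, $a$ and $a'$ mutate somewhere on it with probability $o(1)$.

If $\ahi=1$, take a star of height $\Lambda s$ with $\lceil\Lambda\ell^3\rceil$ leaves. In each leaf, the number of descendants of the sites strictly between $a$ and $a'$ has mean $(a'-a-1)e^{-(\mu-\lambda)\Lambda s}$ and variance $O(W\Lambda s)=O(\Lambda\ell^2)$. We observe these numbers if $a,a'$ do not mutate. By Chebyshev's inequality, rescaling and rounding their average succeeds with probability $1-o(1)$.

Suppose now that $L\ge4$ satisfies \eqref{E:L}, and put $B=\log(1200L^2)$.

\emph{The tree.} Let $w=\lceil1/(\Lambda s)\rceil$, let $d$ be the least integer with $L^dw>2W$, and put $w_j=L^{d-j}w$. Let $G$ be the complete ternary tree with levels $0,\dots,d$ in which each edge entering level $j$ has length $B/(\theta w_j)$. Its height is of order $\Lambda s$, and it has $3^d\le C(\Lambda\ell^2)^{\ahi}$ leaves.

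\emph{Mutations are isolated.} Give each site of $Y$ independent Poisson processes of substitutions, insertions and deletions on all of $G$, regardless of whether the site is still present. Consider the sites in $[a-\Lambda^5,a'+\Lambda^5]$. Let $\mathcal E$ be the following event, concerning all of $G$:
\begin{itemize}
\item these sites have at most $\Lambda^4$ mutations;
\item any two of these mutations are at sites more than $\Lambda^5$ apart, and none is within $\Lambda^5$ of $a$ or $a'$;
\item no letter that they insert mutates.
\end{itemize}
The expected number of mutations is $O(W\Lambda^3s)=o(\Lambda^4)$. The expected number of close pairs is $O(W\Lambda^5(\Lambda^3s)^2)=O(\ell^2\Lambda^{-9})$. The other violations have probability $O(\Lambda^8s)$. So $\P(\mathcal E)=1-o(1)$.

\emph{Markers.} On $\mathcal E$, every break strictly between $a$ and $a'$, at any vertex, is caused by a single mutation. The breaks caused by one mutation lie in $p+1$ consecutive positions next to it, and they are the same at every vertex below it. If there are any, call the first one the \textbf{marker} of the mutation. A letter-changing substitution always has a marker. We also count $a$ and $a'$ as markers.

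In a leaf, the markers strictly between $a$ and $a'$ are recognizable as the breaks with no break in the preceding $p$ positions. The marker of a mutation at site $z$ lies at distance $z-a+O(\Lambda^4)$ from $a$. So two markers in different leaves come from the same mutation exactly when these distances differ by less than $\Lambda^5/2$. A marker is present at a vertex exactly when it is present in all leaves below that vertex. Thus, on $\mathcal E$, we know the ordered list of markers at every vertex.

\emph{The estimator.} A \textbf{gap} at a vertex $v$ is a pair of consecutive markers at $v$, and its length is their distance in the sequence at $v$. At a leaf, gap lengths are observed. A gap at an internal vertex is subdivided into gaps at each child. For each child, add the estimated lengths of these gaps, and take the median of the three sums. The root has a single gap, of length $a'-a$.

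\emph{Analysis.} Identify each marker with the site of $Y$ where its mutation occurred, so that gaps become intervals of sites. The \textbf{cells} of level $j$ are the integer intervals $[a+qw_j,a+(q+1)w_j)$, $q\in\mathbb Z$. For a cell $I$, let $I^+$ be its union with its two neighbors. We define when a cell $I$ of level $j$ meeting $[a,a']$ is \emph{good} at a vertex $v$ of level $j$. At a leaf it is always good. Otherwise we require:
\begin{itemize}
\item[(a)] each neighbor of $I$ contained in $(a,a')$ has a substitution on the edge entering $v$ whose new letter differs from the letter of $Y$ at that site;
\item[(b)] for at least two children $v'$ of $v$, there is no indel in $I^+$ on the edge $vv'$, and all cells of level $j+1$ in $I^+$ that meet $[a,a']$ are good at $v'$.
\end{itemize}
At the root, (a) is vacuous because $w_0>2W$.

On $\mathcal E$, if $I$ is good at $v$, then every gap at $v$ meeting $I$ is estimated correctly. Indeed, by (a) the gap lies in $I^+$. For the two children in (b), the distance between its markers is unchanged, and its sub-gaps are estimated correctly by induction. So the median is correct.

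Let $e_j$ be the largest probability that a cell of level $j$ is not good, without conditioning on $\mathcal E$. Condition (a) fails with probability at most $2e^{-B}$. An indel occurs in $I^+$ on a given child edge with probability at most
\[
\frac{3w_j(\lambda+\mu)B}{\theta w_{j+1}}\le\frac{6LB}\kappa\le\frac1{100L}.
\]
The conditions on the three children involve disjoint parts of the Poisson processes, so
\[
e_j\le\frac1{600L^2}+3\Big(3Le_{j+1}+\frac1{100L}\Big)^2,\qquad e_d=0 .
\]
By induction $e_j\le1/(300L^2)$ for all $j$. The estimator fails with probability at most $e_0+\P(\mathcal E^c)<0.1$.
\end{proof}

\paragraph{(C) Reading the next symbol}

\begin{proof}[Proof of Proposition~\ref{P:shallow}]
Join $\lceil\ell^2\rceil$ copies of $G$ at their roots. Fix $Y$ as in Lemma~\ref{L:align}, and suppose that $Y(0,i]$ is known. Each copy votes for $Y_{i+1}$, which is a padding symbol if $i=|Y|$. With probability $1-o(1)$, no site within $50b$ of $i$ mutates anywhere in the copy, and the alignments of Lemma~\ref{L:align} succeed in all its leaves. Assume this, and let $U=Y(i-30b,i]$.

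Suppose that $U$ has no period at most $6b$. In the first leaf, $U$ then has exactly one occurrence ending within $3b$ of $\tau_i$, namely the one ending at $u_i$. Vote for the symbol that follows it.

Otherwise let $p\le6b$ be the least period of $U$, and let $a\le i<a'$ be the consecutive breaks of $Y$ around $i$. We know $a$, and $i-W<a\le i-24b$ by Lemma~\ref{L:align}(i). With probability $1-o(1)$, no site within $50b$ of $a$ mutates either. In each leaf, the positions $(\tau_i-3b,\tau_i+3b+1]$ are a copy of an interval of sites that contains $i+1$ and lies in $(i-6b,i+6b+1]$.

If the first leaf has no break at these positions, vote for $Y_{i+1-p}$, which is correct. If it has one, then $a'\le i+6b+1$. In every leaf, $a'$ is then the first break after $\tau_i-3b$, and $a$ is the last break at or before $\tau_a+3b$. Apply Lemma~\ref{L:gadget} to estimate $a'$. If the estimate is $i+1$, vote for the symbol seen at $a'$. Otherwise vote for $Y_{i+1-p}$.

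Given $Y$, the votes computed from the true prefix are independent, and each is correct with probability at least $0.9-o(1)$. Their majority is wrong with probability at most $e^{-c\ell^2}$. A union bound over $i$ shows that left-to-right decoding recovers $Y$.
\end{proof}

\subsection{Reconstructing a sequence far from the root}

The remaining depths cost only a factor $n^{o(1)}$. We use the following result of Borwein, Erd\'elyi and K\'os~\cite[Theorem 5.1]{BEK99}. There are absolute constants $c_1,c_2>0$ such that, if $F$ is analytic in the unit disk and $|F(z)|\le1/(1-|z|)$, then
\begin{equation}\label{E:BEK}
\sup_{[1-\epsilon,1)}|F|\ge|F(0)|^{c_1/\epsilon}e^{-c_2/\epsilon}\qquad(0<\epsilon\le1).
\end{equation}

\begin{prop}[Deep stages]\label{P:deep}
If $\ell^{-100}\le s\le h$ and $0<t\le s\ell^{-0.2}$, then the star of height $t$ with $\lceil\exp(\ell^{0.6})\rceil$ leaves, with a suitable decoder, is a stage at depth $s$.
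\end{prop}

\begin{proof}
Put $k=\lceil\ell^{1.1}\rceil$ and $W=\lceil\ell^{1.2}/s\rceil$. Words are no longer padded.

\paragraph{(A) Windows do not resemble earlier ones}
Except with negligible probability, the following holds for all $W\le i\le|Y|$: no factor of $Y$ ending before position $i-2k$ is within edit distance $2k$ of $Y(i-W,i]$.

Indeed, there are at most $Cn^2(CW)^{2k}=\exp(O(\ell^{1.1}\log\ell))$ choices of $i$, the end of the factor and an alignment with at most $2k$ edits. Each choice requires at least $W-2k$ letters to equal specified, strictly earlier letters. By (F3), this has probability at most $(1-c_0s)^{W-2k}\le\exp(-c\ell^{1.2})$. Fix a $Y$ with this property and with $|Y|\le Cn$, and suppose that $Y(0,i]$ is known.

\paragraph{(B) A stopping time}
Let $Z$ be a trace. If $i<W$, put $\tau=\max\{i-k,0\}$. If $i\ge W$, let $\tau$ be the first position at which a factor of $Z$ within edit distance $k$ of $Y(i-W,i]$ ends. Let $J$ be the site of $Y$ from which $Z_\tau$ descends, with $J=0$ if $\tau=0$, and let $Z'$ be the part of $Z$ after $\tau$. If $Z$ has no such position, put $J=\infty$ and let $Z'$ be empty.

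Since $tW=O(\ell)$, (F2) shows that, except with negligible probability, any $3W$ consecutive sites and their descendants have at most $k$ mutations. On this event,
\[
i-2k\le J\le i .
\]
For $i<W$, this follows by comparing lengths. For $i\ge W$, the descendants of $Y(i-W,i]$ form a qualifying factor, so $J\le i$. The factor found at $\tau$ has length at most $W+k$, so it descends from fewer than $3W$ consecutive sites. It is therefore within edit distance $k$ of a factor of $Y$ ending at or before $J$, and (A) gives $J\ge i-2k$.

Generate $Z$ one letter at a time using (F1). After any letter, the rest of the current block has the law of the block of the immortal link. Since $\tau$ is a stopping time, given $J=j$ the word $Z'$ is a trace of $Y(j,|Y|]$. Moreover, the numbers $p_j=\P(J=j)$ for $j\le i$ depend only on $Y(0,i]$.

\paragraph{(C) A mean statistic}
For a word $X$, define the $\mathbb R^4$-valued polynomial
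\[
\Phi_X(z)=\sum_{q=1}^{|X|}\big(1_{\{X_q=\sigma\}}-\pi_\sigma\big)_{\sigma}\,z^{q-1}.
\]
Letters drawn from $\pi$ contribute mean zero. So (F1) gives $\E\Phi_Z(z)=g_0(z)\Phi_Y(g(z))$, where $g$ is the generating function of the length of a letter's block, and $g_0(z)=e^{-(\mu+\nu)t}(1-\gamma\eta)/(1-\gamma\eta z)$. On $[0,1]$ we have $g_0\ge1/2$ and $0<g'\le1$, with $g(0)=\eta=o(1)$ and $g(1)=1$.

Put $\epsilon=k^{-1/2}$ and $H=\{z\in[0,1]:(1-\epsilon)^2\le g(z)\le1-\epsilon\}$. Then $H\subset[0,1-\epsilon]$. By (B), uniformly on $H$, the mean $\E\Phi_{Z'}(z)$ differs by at most $\P(J>i)/\epsilon=n^{-\omega(1)}$ from
\[
\Gamma_Y(z)=g_0(z)\sum_{j\le i}p_j\,\Phi_{Y(j,|Y|]}(g(z)).
\]
Let $X$ agree with $Y$ in the first $i$ letters but not at position $i+1$, where one of the two words may have ended. With $y=g(z)$,
\[
\Gamma_Y(z)-\Gamma_X(z)=g_0(z)\Big(\sum_{j\le i}p_jy^{i-j}\Big)\big(\Phi_{Y(i,|Y|]}(y)-\Phi_{X(i,|X|]}(y)\big).
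\]
On $H$, the middle factor is at least $\frac12(1-\epsilon)^{4k}$. Some coordinate of the last factor is a polynomial $F(y)$ with coefficients in $[-1,1]$ and $|F(0)|\ge1-\pi_A$. Applying \eqref{E:BEK} to $F((1-\epsilon)\,\cdot\,)$ gives
\[
\sup_H\|\Gamma_Y-\Gamma_X\|_\infty\ge e^{-C\sqrt k}\ge\exp(-C'\ell^{0.55}).
\]

Now average $\Phi_{Z'}$ over the leaves. By Hoeffding's inequality, except with negligible probability, the first $\lceil\ell^2\rceil$ coefficients of the average are within $\exp(-\ell^{0.6}/3)$ of their means. On $H$, the other coefficients contribute an error of at most $2(1-\epsilon)^{\ell^2}/\epsilon$. So the average is within $\exp(-\ell^{0.6}/4)$ of $\Gamma_Y$ on $H$.

Among the extensions $X$ of $Y(0,i]$ of length at most $Cn$, choose one with $\Gamma_X$ uniformly closest to the average on $H$. It agrees with $Y$ at position $i+1$. A union bound over $i$ completes the proof.
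\end{proof}

\subsection{Proof of Theorem~\ref{T:upper}}

Begin with one edge of length $s_0=1/(n\ell)$. The state at its end equals $x$ with probability $1-O(1/\ell)$. Given a tree of height $s_j$, attach a stage at depth $s_j$ to each leaf, and let $s_{j+1}$ be the new height.

While $s_j\le\ell^{-100}$, use Proposition~\ref{P:shallow}. Since $s_{j+1}\ge cs_j^{19/20}$, there are $O(\log\ell)$ such rounds, and they end at height $o(1)$. Round $j$ multiplies the number of leaves by at most $C\ell^5(s_{j+1}/s_j)^{\ahi}$. The product of these factors is at most $\ell^{O(\log\ell)}n^{\ahi}$.

After that, use Proposition~\ref{P:deep} with $t=\min\{s_j\ell^{-0.2},h-s_j\}$ until the height is $h$. This takes $O(\ell^{0.2}\log\ell)$ rounds. The resulting $h$-tree $T_n$ has at most
\[
n^{\ahi}\exp\big(O(\ell^{0.8}\log\ell)\big)=n^{\ahi+o(1)}
\]
leaves. It contains polynomially many stages. So, except with negligible probability, every decoder is correct when given the true states at the leaves of its stage. Applying the decoders from the leaves upward recovers the state at depth $s_0$, which we output. \qed

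\subsection{Proof of Theorem~\ref{T:error}}

For the lower bound, let $P=\mathcal L_T^{A^{n-1}}$ and $Q=\mathcal L_T^{A^n}$. By Jensen's inequality,
\[
\sum\min\{P,Q\}\ge\sum\frac P{1+P/Q}\ge\frac1{2+\chi^2(P\|Q)} .
\]
Both roots have prior probability at least $(1-\gamma)(\gamma\pi_A)^n$. By Theorem~\ref{T:lower}, every estimator therefore errs with probability at least $c\exp(-Cn-Cm/n^{\alo})$. Take $n=\lceil m^{1/(1+\alo)}\rceil$.

For the upper bound, let $n$ run through the sufficiently large powers of $2$. For each $n$ in turn, attach $n$ copies of $T_n$ to a common root, adding one leaf at a time. This is a nested sequence of $h$-trees. The degree of the root tends to infinity, so the big bang condition holds. The tree with $m$ leaves contains $n$ complete copies of $T_n$ for some $n\ge m^{1/(1+\ahi)-o(1)}$. Output the most frequent of their $n$ estimates. If the root has length at most $n$, this fails with probability at most $e^{-cn}$. A longer root has probability $\gamma^{n+1}$. \qed

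\section{Discussion}\label{S:disc}

For $\kappa\le1$, our bounds determine, up to $o(1)$ in the exponents, how far the guarantees of~\cite{FR20} can be improved by any choice of estimator and $h$-tree. A run of a single letter already gives the lower bound. For large $\kappa$, the substitution noise lowers the exponent itself.

Our trees are designed using $n$ and the rates, and we have not tried to make the decoders computationally efficient. We have also not optimized the constant $10^5$ in Corollary~\ref{C:main}. It would be interesting to locate the transition between linear and sublinear behavior. For $\kappa>1$, we do not know whether $\log m^*(n)/\log n$ converges.

\appendix
\section{Some properties of the TKF91 process}\label{S:basic}

\paragraph{(F1) Blocks}
Let $\eta=\eta(t)=(1-e^{(\lambda-\mu)t})/(1-\gamma e^{(\lambda-\mu)t})$. The transition probabilities of~\cite{TKF91}, recalled in the proof of~\cite[Lemma 1]{FR20}, can be stated as follows. A trace at time $t$ is a concatenation of independent blocks, one for each site. The block of the immortal link consists of $j\ge0$ independent $\pi$-distributed letters with probability $(1-\gamma\eta)(\gamma\eta)^j$.

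The block of a letter is empty with probability $\eta$. It begins with an unsubstituted copy of the letter with probability $e^{-(\mu+\nu)t}$, and with a letter drawn from $\pi$ with the remaining probability. In the last two cases, it continues with an independent copy of the block of the immortal link. Its mean length is $e^{-(\mu-\lambda)t}$. In particular, a trace can be produced by deleting each letter with probability $\eta$ and then expanding the survivors.

\paragraph{(F2) Number of mutations}
For $t\le h$, the number of mutations up to time $t$ among $w$ given sites and their descendants exceeds $Ctw+y$ with probability at most $e^{-cy}$. To see this, count every mutation as a birth and ignore deaths. The count for one site is then dominated by the number of births in a Yule process of rate $\nu+\lambda+\mu$. That number is geometric with mean $O(t)$, so its moment generating function at a small $c>0$ is at most $e^{Ct}$. Markov's inequality gives the claim. The same domination shows that the length of a block has variance $O(t)$.

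\paragraph{(F3) Randomness at depth $s$}
Let $Y$ be the state at depth $s\le h$, for a root of length at most $n$. By (F2), $|Y|\le Cn$ except with negligible probability. Given the indel history, the letters of $Y$ are independent. Each has law $\pi$ or $e^{-\nu s}\delta_\sigma+(1-e^{-\nu s})\pi$ for some letter $\sigma$. So each takes any given value with probability at most $1-(1-e^{-\nu s})(1-\pi_A)\le1-c_0s$, for a constant $c_0>0$.

\end{document}
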